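# SAMPLING THE HESSIAN OF SEMI-DISCRETE OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian of the semi-discrete transport dual is a graph Laplacian whose weights are integrals over the interfaces of Laguerre cells. Source samples never land on these interfaces, and $k$ cells can have $\binom k2$ of them, with weights of arbitrarily different sizes. We ask how many samples determine this matrix up to a factor $1\pm\varepsilon$ in every direction. For an unknown log-concave source on $\mathbb R^d$ and cells of mass at least $p_*$, we give a polynomial-time estimator that uses $\widetilde O(d/(p_*\varepsilon^4))$ samples, whatever the target locations and cell shapes. For balanced cells this is nearly linear in $k$, and we show that $\Omega(k/\varepsilon^3)$ samples are necessary. The main tool is a stability theorem with an absolute constant: changing a log-concave source to another by a fraction $\theta$ of the mass of each cell changes the Hessian by a factor $1\pm C\sqrt{\theta\log(1/\theta)}$. This bound is sharp up to the logarithm. The estimator extends to positive Hölder densities on convex bodies.

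## 1 Introduction

Semi-discrete optimal transport divides a continuous source among $k$ target points by minimizing a convex energy of $k$ potentials. The gradient of this energy records cell masses, which can be estimated by counting samples. The Hessian governs step sizes and preconditioners. It is harder to estimate because it is carried by sets of probability zero.

Anonymous (2026) proposes to choose the steps of stochastic gradient descent (SGD) from a Monte Carlo Hessian. Its *top-two estimator* joins two targets whenever they have the two highest scores at a sample and these scores differ by less than a bandwidth. That paper reports that most sampled graphs with many targets are disconnected, and gives no finite-sample guarantee for their spectra. This raises a question: *how many source samples determine the whole spectrum, and must that number depend on the geometry of the cells?*

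**Geometric background.** The Hessian is known to be continuous, and Hölder continuous for Hölder densities (Kitagawa et al., 2019; de Gournay et al., 2019; Genans et al., 2025). These results concern additive errors, with constants that depend on the target configuration. Individual weights have no uniform relative stability, since an arbitrarily small perturbation can create or destroy an interface.

**Sampling and the choice of bandwidth.** A known graph can be approximated spectrally by sampling $O(k\log k)$ edges according to effective resistance (Spielman & Srivastava, 2011). Here the edges are unknown, and an interface must be thickened before a sample can hit it. Thick bands cause bias and thin bands cause variance. We show that both are controlled when the bandwidth of each interface is proportional to its effective resistance.

**Contributions.** For log-concave sources we prove the following.

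- **Stability with an absolute constant.** Perturbations that change every cell by a small fraction of its mass change the Hessian by a factor close to one, independently of $d$, $k$, the masses and the targets (Theorem 4.1 and Corollary 4.2).
- **An explicit region of stability.** The Hessian is nearly constant on a polytope of potentials defined by its own effective resistances (Proposition 4.4).
- **Nearly linear sample complexity.** With balanced cells, $\widetilde O(dk/\varepsilon^4)$ samples give a $(1\pm\varepsilon)$ spectral approximation (Theorem 3.2). We know of no earlier bound that is uniform over target configurations. Theorem 3.3 covers the Hölder densities of Anonymous (2026).
- **Lower bounds.** Every estimator needs $\Omega(k/\varepsilon^3)$ samples (Proposition 5.1). For the top-two estimator, no sample size suffices uniformly over configurations, even when $d=1$ and $k=4$.

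Section 2 fixes notation. Section 3 gives the estimator and its guarantees, and Section 4 gives the geometric estimates behind them. Section 5 proves the lower bound. Appendix A contains the remaining proofs, and Appendix B attributes the techniques.

## 2 Semi-discrete optimal transport

Let $y_1,\dots,y_k\in\mathbb R^d$ be distinct, with $k\ge2$, and let $\mu=f(x)\,dx$ be a probability measure. For $h\in\mathbb R^k$, the *score* of target $i$ at $x$ is $\langle x,y_i\rangle+h_i$. The Laguerre cell $W_i(h)\subset\mathbb R^d$ is the set where this score is highest, and $p_i(h)=\mu(W_i(h))$. For target masses $\nu$, the dual energy has gradient $p(h)-\nu$.

We fix the potential $h$ at which the Hessian is wanted and write $W_i=W_i(h)$, $p_i=p_i(h)$ and
$$g_{ij}(x)=\langle x,y_i-y_j\rangle+h_i-h_j .$$

**Assumption 2.1.** The density $f$ is log-concave, and $p_i\ge p_*>0$ for every $i$.

This includes Gaussians and uniform measures on convex bodies. The estimator knows the targets, $h$ and $p_*$, and sees $\mu$ only through independent samples. The letters $c,C$ denote positive absolute constants. We write $\pm A\preceq B$ for $-B\preceq A\preceq B$.

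**The Hessian and its resistances.** Put $b_{ij}=e_i-e_j$. A *Laplacian* is a nonnegative combination of the matrices $b_{ij}b_{ij}^\top$. Where all cells have positive mass, the Hessian is
$$L(h)=Dp(h)=\sum_{i<j}w_{ij}(h)\,b_{ij}b_{ij}^\top,\qquad w_{ij}(h)=\frac1{\|y_i-y_j\|}\int_{W_i(h)\cap W_j(h)}f\,d\mathcal H^{d-1}.$$
We abbreviate $L=L(h)$. The effective resistances of a connected Laplacian $G$ are $R^G_{ij}=b_{ij}^\top G^+b_{ij}$, and they form a metric. By the maximum principle, $G^+b_{ij}$ is largest at $i$ and smallest at $j$, so its oscillation is $R_{ij}^G$. We write $R_{ij}=R^L_{ij}$.

**Switches and tangents.** Move the potential along $h+tv$, $0\le t\le1$. A point $x$ *switches* between $i$ and $j$ if its highest-scoring target changes from one to the other. If all cells have positive mass along the segment, then
$$\mu\{x\text{ switches between }i\text{ and }j\}=|v_i-v_j|\int_0^1w_{ij}(h+tv)\,dt. \tag{1}$$
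Under Assumption 2.1, each function $p_i(\cdot)$ is log-concave, $L$ is connected, and
$$p_i(h+z)\le p_i\exp\big((Lz)_i/p_i\big)\qquad\text{for all }z\in\mathbb R^k. \tag{2}$$
Appendix A.1 verifies these facts.

**A one-dimensional example.** Take the uniform source on $[0,1]$ and targets $0,\tau,1,1+\tau$, with $0<\tau\le1/2$. Choose $h$ so that the cells are the four quarters. The graph is a path with weights at least one, so its spectral gap is at least $2-\sqrt2$.

The consecutive score differences are $\tau(x-\frac14)$, $(1-\tau)(x-\frac12)$ and $\tau(x-\frac34)$. Hence the top two targets are $\{1,2\}$ or $\{3,4\}$ unless $|x-\frac12|\le\tau/2$. With probability at least $1-N\tau$, the top-two graph of $N$ samples is disconnected for every bandwidth.

## 3 Hessian estimation and sample complexity

### 3.1 Conditions and algorithm

We perturb the potential and count switches. For accuracy $\varepsilon\in(0,1/2]$, one round of estimation uses two conditions.

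**(A1) Stability.** Whenever $|u_i-u_j|\le\delta p_*R_{ij}$ for all $i,j$, the cells at $h+u$ have positive mass and $\pm(L(h+u)-L)\preceq\frac{\varepsilon}{16}L$.

**(A2) Reference graph.** A connected Laplacian $G$ with $L\preceq2G$ is known.

Proposition 4.4 gives (A1) with $\delta=c\varepsilon^2/(d\log(1/\varepsilon))$. Algorithm 2 maintains (A2).

The perturbation directions come from the embedding theorem of Bourgain (1985), in the form of Linial et al. (1995). For any metric on $k$ points, here $R^G$, it finds in expected polynomial time $m\le C\log^2k$ vectors $\varphi^1,\dots,\varphi^m\in\mathbb R^k$ such that, for all $a,i,j$,
$$|\varphi^a_i-\varphi^a_j|\le R^G_{ij},\qquad \frac1m\sum_{a=1}^m|\varphi^a_i-\varphi^a_j|\ge\frac{c\,R^G_{ij}}{\log k}. \tag{3}$$
Define
$$\tau=\frac{\delta p_*}{2m},\qquad u(\xi)=\tau\sum_a\xi_a\varphi^a,\qquad Q_{ij}=\sum_a(\varphi^a_i-\varphi^a_j)^2 .$$

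**Algorithm 1** One round with reference graph $G$ and $n$ samples

1. Compute the vectors in (3).
2. Draw $X\sim\mu$ and an independent uniform $\xi\in[0,1]^m$. Set $Y=0$.
3. For each $a$, move coordinate $a$ of $\xi$ from $0$ to $1$, with the other coordinates held at their drawn values. Follow the highest-scoring target of $X$ at potential $h+u(\xi)$. For every switch between $i$ and $j$, add $\dfrac{|\varphi_i^a-\varphi_j^a|}{\tau Q_{ij}}\,b_{ij}b_{ij}^\top$ to $Y$.
4. Return the average of $n$ independent copies of $Y$.

Each sweep in step 3 computes the upper envelope of $k$ lines. One sample therefore costs $O(k(d+\log^4k))$ arithmetic operations.

**Algorithm 2** Hessian estimation with failure probability $\alpha$

1. Set $B=4k^2/\alpha$ and $J=\lceil\log_2(5k^2B^2p_*^{-3/2})\rceil$.
2. Draw $X,X'\sim\mu$ and set $G_0=\sum_{i<j}B\,|\langle X-X',y_i-y_j\rangle|^{-1}b_{ij}b_{ij}^\top$.
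3. For $r=0,\dots,J$, let $\widehat L_r$ be the output of Algorithm 1 with reference $G_r$ and
$$n=\Big\lceil\frac{C\log^5k}{\delta p_*\varepsilon^2}\log\frac{4k(J+1)}\alpha\Big\rceil$$
fresh samples. Set $G_{r+1}=\widehat L_r+2^{-r-1}G_0$.
4. Return $\widehat L=\widehat L_J$.

### 3.2 Single-sample estimate and guarantees

**Lemma 3.1 (Mean and size of one sample).** *Under (A1)–(A2), the matrix $Y$ in Algorithm 1 satisfies*
$$\mathbb EY=\mathbb E_\xi L(h+u(\xi)),\qquad 0\preceq Y\preceq\frac{C\log^5k}{\delta p_*}\,G\quad\text{almost surely}.$$

**Theorem 3.2 (Spectral approximation from samples).** *Under Assumption 2.1, let $\varepsilon,\alpha\in(0,1/2]$. Algorithm 2 uses at most*
$$C\,\frac{d\log(1/\varepsilon)}{p_*\,\varepsilon^4}\,\log^7\frac1{p_*\alpha} \tag{4}$$
*samples. With probability at least $1-\alpha$, it returns a Laplacian satisfying*
$$(1-\varepsilon)L\preceq\widehat L\preceq(1+\varepsilon)L .$$

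Thus every eigenvalue, including the spectral gap, is estimated to relative error $\varepsilon$. Preconditioning by $\widehat L^+$ reduces the condition number at $h$ to at most $(1+\varepsilon)/(1-\varepsilon)$. The target separation does not appear in (4), even inside a logarithm.

**Theorem 3.3 (Hölder densities).** *Let $f$ be supported on a convex body $\Omega$ of diameter $D_X$. Suppose that $0<f_{\min}\le f\le f_{\max}$ and $|f(x)-f(x')|\le L_f\|x-x'\|^\gamma$ on $\Omega$, with $0<\gamma\le1$, and that all $p_i\ge p_*$. Put*
$$\kappa=\frac{f_{\max}}{f_{\min}},\qquad d'=\kappa d\Big[1+D_X\Big(\frac{CL_f}{\varepsilon f_{\min}}\Big)^{1/\gamma}\Big].$$
*With the parameters of Appendix A.5, the conclusion of Theorem 3.2 holds after replacing $d$ by $d'$ and $\log\frac1{p_*\alpha}$ by $\log\frac\kappa{p_*\alpha}$ in (4).*

**Proof outline.** By (1), a round is unbiased for an average of nearby Hessians, and (A1) makes this average close to $L$. One sample may switch many times, but its switches are nearly orthogonal as electrical flows. Matrix concentration then bounds the error by a small multiple of $G$. Each round halves the contribution of the crude initial graph.

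## 4 Explicit estimates for the stability of the Hessian

### 4.1 Approximate tangents determine the Hessian

Inequality (2) says that row $i$ of $L$ gives a tangent plane of $\log p_i$. The main estimate shows that any Laplacian whose rows give approximate tangent planes is spectrally close to $L$. Write $\omega(\theta)=\sqrt{\theta\log(1/\theta)}$.

**Theorem 4.1 (Approximate tangents).** *There are absolute constants $\theta_0,C>0$ with the following property. Let $f$ be log-concave, let all $p_i>0$, and let $0<\theta\le\theta_0$. Suppose that a Laplacian $K$ and numbers $\tilde p_i\in[e^{-\theta}p_i,e^\theta p_i]$ satisfy*
$$p_i(h+z)\le p_i\exp\big(\theta+(Kz)_i/\tilde p_i\big)\qquad\text{for all }i\text{ and }z. \tag{5}$$
*Then $\pm(K-L)\preceq C\omega(\theta)L$.*

The proof is in Appendix A.2. Since total mass is conserved, (2) is nearly an equality in most cells, so $Kz$ and $Lz$ nearly agree in most coordinates. An obstacle decomposition upgrades this to a bound on an operator norm.

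**Corollary 4.2 (Cellwise stability).** *Let $f$ be log-concave, let all $p_i>0$, and let $0<\theta\le\theta_0/3$.*

*(a) Let $\tilde f$ be a log-concave density with $\int_{W_i}|f-\tilde f|\le\theta p_i$ for all $i$. Its Hessian $\tilde L$ at $h$ satisfies $\pm(\tilde L-L)\preceq C\omega(\theta)L$.*

*(b) If $p_i(h+2u)\ge e^{-\theta}p_i$ and $p_i(h-2u)\ge e^{-\theta}p_i$ for all $i$, then $\pm(L(h+u)-L)\preceq C\omega(\theta)L$.*

*Proof.* (a) Theorem 4.1 is unchanged when $f$, $K$ and $\tilde p$ are multiplied by a common constant. We may therefore apply it to the log-concave function $\min(f,\tilde f)$. At every potential, its cell masses are at most those of $f$ and of $\tilde f$. At $h$ they are within a factor $e^{3\theta}$ of both. By (2), both $K=L$ and $K=\tilde L$ satisfy (5) with $3\theta$, so both are close to the same Hessian.

(b) Put $K=L(h+u)$ and $\tilde p=p(h+u)$. Log-concavity gives $p_i(h\pm u)\ge e^{-\theta/2}p_i$ and $p_i(h+u)p_i(h-u)\le p_i^2$. Hence $|\log(\tilde p_i/p_i)|\le\theta/2$. Apply (2) at $h+u$ in the directions $z-u$ and $u$, and multiply:
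$$p_i(h+z)\,p_i(h+2u)\le\tilde p_i^{\,2}\exp\big((Kz)_i/\tilde p_i\big).$$
This gives (5) with $2\theta$. □

The square root in (a) is necessary. Split the uniform measure on $\{|x_1|+|x_2|\le1\}$ along $x_1=0$, and remove the corner $x_2>1-t$. Then $\theta$ is of order $t^2$, while the only edge weight changes by a relative amount of order $t$.

### 4.2 Effective resistance as a bandwidth

Let $c_i$ be the $\mu$-barycenter of $W_i$.

**Lemma 4.3 (Resistances and score gaps).** *Under Assumption 2.1, $p_*R_{ij}\le5g_{ij}(c_i)$ for all $i\ne j$.*

*Proof.* Let $z=tp_*L^+(e_j-e_i)$ with $t=1/3$. By (2), $p_l(h+z)\le p_l$ for $l\ne i,j$, and
$$p_j(h+z)\le p_je^{tp_*/p_j}\le p_j+(e^t-1)p_* .$$
The masses sum to one, so $p_i(h+z)\ge(2-e^t)p_i$.

The vector $z$ is smallest at $i$, and $z_j-z_i=tp_*R_{ij}$. Hence $W_i(h+z)\subset W_i\cap\{g_{ij}\ge tp_*R_{ij}\}$. Since $g_{ij}$ is affine and nonnegative on $W_i$, averaging over $W_i$ gives
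$$g_{ij}(c_i)\ge t(2-e^t)p_*R_{ij}\ge p_*R_{ij}/5 .\qquad\square$$

**Proposition 4.4 (Region of stability).** *Under Assumption 2.1, (A1) holds with $\delta=c\varepsilon^2/(d\log(1/\varepsilon))$.*

*Proof.* Let $u$ be as in (A1), and put $\eta=10\delta$. Lemma 4.3 gives $2|u_i-u_j|\le\eta g_{ij}(c_i)$. Therefore
$$(1-\eta)W_i+\eta c_i\subset W_i(h\pm2u). \tag{6}$$
By a change of variables and log-concavity, the left side has mass at least
$$(1-\eta)^d\int_{W_i}f^{1-\eta}f(c_i)^\eta=(1-\eta)^dp_i\,\mathbb E\big[(f(c_i)/f(X))^\eta\mid X\in W_i\big].$$
Concavity gives $\log f(c_i)\ge\mathbb E[\log f(X)\mid X\in W_i]$, so the last expectation is at least one by Jensen's inequality. Corollary 4.2(b) now applies with $\theta=20d\delta$. For small $c$ we have $C\omega(\theta)\le\varepsilon/16$. □

The estimate $\widehat L$ approximates all resistances. It therefore also identifies a polytope around $h$ on which its eigenvalues remain valid.

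## 5 How many samples are necessary?

**Proposition 5.1 (Lower bound).** *Let $d\ge1$, $k\ge2$ and $\varepsilon\le c$. There are targets and a potential with the following property. Any estimator that achieves $\pm(\widehat L-L)\preceq\varepsilon L$ with probability at least $2/3$, for every source satisfying Assumption 2.1 with $p_*=1/(2k)$, needs at least $ck/\varepsilon^3$ samples.*

*Proof.* Take $d=1$ and $y_i=i$, with cell boundaries at $1,\dots,k-1$. On $[0,k]$, consider the log-concave densities
$$f_0\propto\exp\min\{x-1,\,0\},\qquad f_1\propto\exp\min\Big\{x-1,\ 0,\ \frac{x-1}2-4\varepsilon\Big\}.$$
Both give every cell mass at least $1/(2k)$. The exponents differ by at most $4\varepsilon$, and only on $|x-1|\le8\varepsilon$. The normalizing constants are of order $k$ and differ by $O(\varepsilon^2)$. Hence the squared Hellinger distance is $O(\varepsilon^3/k)$, and distinguishing the two sources requires $\Omega(k/\varepsilon^3)$ samples.

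The two values of $L_{11}=f(1)$ have ratio $e^{-4\varepsilon}(1+O(\varepsilon^2))<(1-\varepsilon)/(1+\varepsilon)$. A successful estimator therefore distinguishes the sources. For $d>1$, take products with the uniform measure on a cube. □

## 6 Conclusion and Limitations

For balanced cells and fixed dimension and accuracy, the Hessian of semi-discrete transport from a log-concave source has sample complexity $\widetilde\Theta(k)$, uniformly over target configurations. The bound rests on a stability theorem whose constant depends on none of the problem data.

The upper and lower bounds differ by a factor $d/\varepsilon$ and logarithms, and we do not know whether the factor $d$ is needed. It enters only through the homothety (6). The estimator needs a lower bound on the current cell masses, and it certifies a neighborhood of $h$, not a whole SGD trajectory. We have not optimized the logarithmic factors or run experiments.

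## A Complete proofs

### A.1 Switches, differentiability, and tangents

In both of our settings, $f$ is continuous off the boundary of its convex support and is bounded by a decaying exponential. Suppose all cells have positive mass.

The hyperplane $H_{ij}=\{g_{ij}=0\}$ has mass on both sides. It therefore passes through the interior of the support and meets the boundary in an $\mathcal H^{d-1}$-null set. Also $H_{ij}\ne H_{il}$ for distinct $i,j,l$. Otherwise one of the three scores would be a convex combination of the other two, and its cell would be null. Dominated convergence now shows that $w_{ij}$ is continuous.

For $v_i\neq v_j$, the interfaces $W_i(h+tv)\cap W_j(h+tv)$ lie in parallel hyperplanes moving at speed $|v_i-v_j|/\|y_i-y_j\|$. By Fubini's theorem, their union has mass equal to the right side of (1), and the points involved in a triple tie form a null set. This proves (1). When $v_i=v_j$, both sides vanish. Counting switches into and out of each cell gives
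$$p(h+v)-p(h)=\int_0^1L(h+tv)v\,dt,$$
so $Dp=L$.

The set $\{(x,h):x\in W_i(h)\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p_i(\cdot)$ is log-concave when $f$ is. Its tangent inequality is (2).

Finally, if $Lz=0$, then (2) and conservation of mass give $p(h+tz)=p$ for all $t$. A cell with $z_i<\max z$ loses all its mass as $t\to\infty$. Hence $z$ is constant and $L$ is connected.

### A.2 Proof of Theorem 4.1

Regard $p$ as a probability $P$ on $\{1,\dots,k\}$, with mean $\langle a\rangle=\sum_ip_ia_i$. Set $(\mathsf Lz)_i=(Lz)_i/p_i$ and $(\mathsf Kz)_i=(Kz)_i/p_i$. Since $L$ is connected, the formula
$$T(\mathsf Lz)=\mathsf Kz-\mathsf Lz$$
defines a linear map of the mean-zero vectors into themselves. If $Kz=(1+\lambda)Lz$ with $z$ nonconstant, then $\lambda$ is an eigenvalue of $T$. It therefore suffices to bound $T$ by $C\omega(\theta)$ in some operator norm.

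Assume $\theta\le1/10$, and put $q=2-1/\log(1/\theta)\in[3/2,2)$. We use the norm
$$\|a\|_\star=\max_{A\ne\varnothing}P(A)^{1/q-1}\langle|a|\mathbf 1_A\rangle .$$
It has two elementary properties.

- If $\|a\|_\star\le1$, then $P(|a|\ge s)\le s^{-q}$ for all $s>0$.
- If $P(|a|>s)\le(S/s)^q$ for all $s>0$, then integrating $\min\{P(A),(S/s)^q\}$ gives $\|a\|_\star\le\frac q{q-1}S\le3S$.

Let $M<\infty$ be the operator norm of $T$ for $\|\cdot\|_\star$.

**Bounded vectors.** We claim that every mean-zero $a$ with $\|a\|_\infty\le\Lambda$ satisfies
$$P(|Ta|>4\theta\Lambda)\le\frac{6\langle a^2\rangle}{\theta\Lambda^2}. \tag{7}$$
By homogeneity, take $\Lambda=1$. Write $a=\mathsf Lz$ and $r_i=p_i(h+z)/p_i$. Then $r_i\le e^{a_i}$ by (2), and $\langle r\rangle=1$. Hence
$$\langle e^a-r\rangle=\langle e^a-1-a\rangle\le\langle a^2\rangle,$$
and every term on the left is nonnegative. If $(Ta)_i<-4\theta$, then
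$$\frac{(Kz)_i}{\tilde p_i}=\frac{p_i}{\tilde p_i}\big(a_i+(Ta)_i\big)\le a_i+(e^\theta-1)-4\theta e^{-\theta}\le a_i-2\theta .$$
For such $i$, (5) gives $r_i\le e^{a_i-\theta}$, so $e^{a_i}-r_i\ge e^{-1}(1-e^{-\theta})\ge\theta/3$. Thus $P(Ta<-4\theta)\le3\langle a^2\rangle/\theta$. Applying this also to $-a$ proves (7).

**Obstacle decomposition.** Now let $a$ have mean zero and $\|a\|_\star=1$, and fix $\Lambda>0$. Let $\zeta$ minimize
$$\tfrac12\zeta^\top L\zeta-\langle a\zeta\rangle+\Lambda\langle|\zeta|\rangle .$$
A minimizer exists because the sum of the first two terms is bounded below. Put $a''=\mathsf L\zeta$ and $a'=a-a''$. Both have mean zero, and optimality gives
$$|a'_i|\le\Lambda,\qquad a'_i=\Lambda\operatorname{sign}\zeta_i\quad\text{on }Z:=\{i:\zeta_i\ne0\}.$$
In particular, $\zeta_i>\zeta_j$ implies $a'_i\ge a'_j$. For a convex function $\Psi$ with right derivative $\Psi'$, it follows that
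$$\langle\Psi(a)-\Psi(a')\rangle\ge\langle\Psi'(a')\,\mathsf L\zeta\rangle=\sum_{i<j}w_{ij}\big(\Psi'(a'_i)-\Psi'(a'_j)\big)(\zeta_i-\zeta_j)\ge0 .$$
Taking $\Psi(x)=(|x|-s)_+$ gives, for every nonempty $A$ and $s>0$,
$$\langle|a'|\mathbf 1_A\rangle\le sP(A)+\langle(|a|-s)_+\rangle\le sP(A)+\sup_{x\ge0}\big(x^{1-1/q}-sx\big).$$
For $s=(1-1/q)P(A)^{-1/q}$, the right side equals $P(A)^{1-1/q}$. Hence $\|a'\|_\star\le1$, and consequently
$$\|a''\|_\star\le2,\qquad P(Z)\le\Lambda^{-q},\qquad\langle a'^2\rangle\le\int_0^\Lambda2s^{1-q}\,ds=\frac{2\Lambda^{2-q}}{2-q}. \tag{8}$$

**The remainder.** Every Laplacian $H$, with edge weights $H_{[ij]}=-H_{ij}\ge0$, satisfies
$$\sum_{i\in Z}|(H\zeta)_i|\ge\operatorname{sign}(\zeta)^\top H\zeta\ge\sum_{i\notin Z}\sum_{j\in Z}H_{[ij]}|\zeta_j|\ge\sum_{i\notin Z}|(H\zeta)_i| .$$
Apply this to $L$ and to $K$. Since $\mathsf K\zeta=a''+Ta''$ has norm at most $2(1+M)$, (8) gives
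$$\langle|\mathsf L\zeta|\rangle\le2\langle|\mathsf L\zeta|\mathbf 1_Z\rangle\le4\Lambda^{1-q},\qquad\langle|\mathsf K\zeta|\rangle\le2\langle|\mathsf K\zeta|\mathbf 1_Z\rangle\le4(1+M)\Lambda^{1-q}.$$
Thus $\langle|Ta''|\rangle\le(8+4M)\Lambda^{1-q}$.

**Closing the estimate.** Use (7) and (8) for $a'$, and Markov's inequality for $Ta''$:
$$P(|Ta|>5\theta\Lambda)\le\frac1{\theta\Lambda^q}\Big(\frac{12}{2-q}+8+4M\Big).$$
This holds for every $\Lambda>0$ and every mean-zero $a$ of norm one. The second property of the norm and the identity $\theta^{q-1}=e\theta$ give
$$M^q\le15^q\theta^{q-1}\Big(\frac{12}{2-q}+8+4M\Big)\le C\theta\big(\log(1/\theta)+M\big).$$
If $M>1$, dividing by $M$ gives $1\le C\theta(\log(1/\theta)+1)$, which is false for small $\theta_0$. Hence $M\le1$, and $M^2\le M^q\le C\theta\log(1/\theta)$. □

### A.3 Proof of Lemma 3.1

**Lemma A.1 (Monotone chains).** *Let $G$ be a connected Laplacian on $k$ vertices, and let $|\varphi_i-\varphi_j|\le R^G_{ij}$ for all $i,j$. Suppose $\varphi_{i_0}<\dots<\varphi_{i_n}$. Put*
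$$b_r=e_{i_r}-e_{i_{r-1}},\qquad\ell_r=\varphi_{i_r}-\varphi_{i_{r-1}},\qquad\rho_r=b_r^\top G^+b_r .$$
*Then $\sum_r\ell_r\rho_r^{-2}\,b_rb_r^\top\preceq(1+3\pi\lceil\log_2k\rceil)\,G$.*

*Proof.* It suffices to bound the norm of the Gram matrix
$$\Gamma_{rs}=\frac{\sqrt{\ell_r\ell_s}}{\rho_r\rho_s}\,b_r^\top G^+b_s .$$
Its diagonal entries are $\ell_r/\rho_r\le1$. For $r<s$, write $i=i_{r-1}$, $j=i_r$, $l=i_s$ and $D=\varphi_l-\varphi_i$. We claim that
$$|b_r^\top G^+b_s|\le3\rho_r\rho_s/D. \tag{9}$$
The left side is at most the oscillation $\rho_s$ of $G^+b_s$. Since $\rho_r\ge\ell_r$, this proves (9) when $\ell_r\ge D/2$.

Otherwise $R^G_{il}\ge D$ and $R^G_{jl}\ge D/2$. Let $v=G^+b_r$, which has oscillation $\rho_r$. For $x\in\{i,j\}$, define
$$\chi_x(y)=b_{yl}^\top G^+b_{xl}/R^G_{xl}.$$
This function is nonnegative and harmonic off $\{x,l\}$. It equals one at $x$ and satisfies $\chi_x(i_{s-1})\le\rho_s/R^G_{xl}$.

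The two functions $\rho_r(\chi_i+\chi_j)\pm(v-v_l)$ are nonnegative on $\{i,j,l\}$ and harmonic elsewhere, so they are nonnegative everywhere. Evaluating them at $i_{s-1}$ gives
$$|b_s^\top v|\le\rho_r\rho_s\big(1/R^G_{il}+1/R^G_{jl}\big),$$
which proves (9).

With $I_r=[\varphi_{i_{r-1}},\varphi_{i_r}]$, (9) implies
$$|\Gamma_{rs}|\le\frac3{\sqrt{\ell_r\ell_s}}\int_{I_r}\int_{I_s}\frac{dt'\,dt}{t'-t}.$$
The functions $\ell_r^{-1/2}\mathbf 1_{I_r}$ are orthonormal. Hilbert's inequality states that the kernel $1/(x+y)$ has norm $\pi$ on $L^2(0,\infty)$. Hence any block of $\Gamma$ whose row indices all precede its column indices has norm at most $3\pi$.

Bisect the index set recursively. The off-diagonal part of $\Gamma$ splits into at most $\lceil\log_2k\rceil$ levels. Each level is a direct sum of symmetrized blocks of this kind, so it has norm at most $3\pi$. □

**Mean.** Condition (A2) gives $R^G\le2R$. By (3), $|u_i(\xi)-u_j(\xi)|\le\delta p_*R_{ij}$ on the whole cube, so (A1) applies and all cells have positive mass. By (1), sweep $a$ has a switch between $i$ and $j$ with probability
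$$\tau|\varphi_i^a-\varphi_j^a|\;\mathbb E_\xi w_{ij}(h+u(\xi)).$$
Multiplying by the weight in step 3 and summing over $a$ gives $\mathbb E_\xi w_{ij}(h+u(\xi))$.

**Size.** By (3) and Cauchy–Schwarz, $Q_{ij}\ge c\,m(R_{ij}^G)^2/\log^2k$. In sweep $a$, successive winners have strictly increasing $\varphi^a$. By Lemma A.1, this sweep contributes at most $C(\tau m)^{-1}\log^3k\cdot G$. Summing over $a$ and using $1/\tau\le C\log^2k/(\delta p_*)$ proves the bound. □

### A.4 Proof of Theorem 3.2

**One round.** Assume (A2). Lemma 3.1 and (A1) give
$$\pm(\mathbb EY-L)\preceq\tfrac\varepsilon8G,\qquad\mathbb EY\preceq3G .$$
Let $V=(G^+)^{1/2}Y(G^+)^{1/2}$ and $U=C\log^5k/(\delta p_*)$. Then $0\preceq V\preceq UI$ and $\mathbb EV^2\preceq3UI$. For the mean $\bar V$ of $n$ copies and $t\le1$, the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\Pr\big(\|\bar V-\mathbb EV\|>t\big)\le2k\exp\Big(-\frac{nt^2}{7U}\Big).$$
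Take $t=\varepsilon/8$ and $n$ as in Algorithm 2. Conditionally on the past, a round whose reference satisfies (A2) then achieves
$$\pm(\widehat L_r-L)\preceq\tfrac\varepsilon4G_r \tag{10}$$
with probability at least $1-\alpha/(2(J+1))$.

**Initialization.** Let $\sigma_{ij}$ be the standard deviation of $g_{ij}(X)$. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5). The weight $w_{ij}$ is at most the density of $g_{ij}(X)$ at zero, so $w_{ij}\le1/\sigma_{ij}$.

Since $g_{ij}(c_j)\le0$, Cauchy–Schwarz gives
$$g_{ij}(c_i)\le g_{ij}(c_i)-g_{ij}(c_j)\le2\sigma_{ij}/\sqrt{p_*}.$$
Lemma 4.3 therefore yields $R_{ij}\le10\sigma_{ij}p_*^{-3/2}$.

Let $\hat\sigma_{ij}=|g_{ij}(X)-g_{ij}(X')|$. The density bound and Chebyshev's inequality give
$$\Pr(\hat\sigma_{ij}<\sigma_{ij}/B)\le2/B,\qquad\Pr(\hat\sigma_{ij}>B\sigma_{ij})\le2/B^2 .$$
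With probability at least $1-\alpha/2$, every weight of $G_0$ thus lies in $[1/\sigma_{ij},B^2/\sigma_{ij}]$. Using $b_{ij}b_{ij}^\top\preceq R_{ij}L$, we obtain
$$L\preceq G_0\preceq5k^2B^2p_*^{-3/2}L\preceq2^JL. \tag{11}$$

**Induction.** Put $L_r=L+2^{-r}G_0$. We show that $\frac12L_r\preceq G_r\preceq2L_r$ as long as the preceding steps succeed. For $r=0$ this follows from (11).

If it holds at $r$, then $G_r$ satisfies (A2), and (10) gives
$$\pm(G_{r+1}-L_{r+1})=\pm(\widehat L_r-L)\preceq\tfrac\varepsilon2L_r\preceq\varepsilon L_{r+1}.$$
Since $\varepsilon\le1/2$, the claim holds at $r+1$.

In the last round, (11) gives $L_J\preceq2L$, so $\pm(\widehat L_J-L)\preceq\varepsilon L$. The total failure probability is at most $\alpha$. Since $k\le1/p_*$, we have $J\le C\log\frac1{p_*\alpha}$, and the sample count $2+(J+1)n$ is bounded by (4). □

### A.5 Proof of Theorem 3.3

Log-concavity was used only to obtain connectedness, (A1) and (11). We recover them with
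$$\delta=\frac{c\varepsilon^2}{d'\log(1/\varepsilon)},\qquad B=\frac{4\kappa^2k^2}\alpha,\qquad J=\big\lceil\log_2\big(5k^2B^2(\kappa/p_*)^{3/2}\big)\big\rceil .$$
A superscript $0$ refers to the uniform measure on $\Omega$. We have $L\succeq f_{\min}|\Omega|L^0$, so $L$ is connected, and $p_i\le f_{\max}|\Omega|p_i^0$. Lemma 4.3 for the uniform measure gives
$$p_*R_{ij}\le5\kappa\,g_{ij}(c_i^0). \tag{12}$$

**Stability.** We may assume $L_f>0$. Extend $f|_\Omega$ to $\mathbb R^d$ by composing with the projection onto $\Omega$, which preserves the Hölder bound. Convolve it with the probability density proportional to $e^{-\lambda\|x\|}$, where
$$\lambda=d\big(8L_f/(\varepsilon f_{\min})\big)^{1/\gamma}.$$
This kernel has mean radius $d/\lambda$. The convolution $f_\lambda$ therefore satisfies $|f_\lambda-f|\le\varepsilon f/8$ on $\Omega$. Its restriction to $\Omega$ is a positive mixture of the log-concave functions $\mathbf 1_\Omega(x)e^{-\lambda\|x-x_0\|}$, each of which gives positive mass to every cell.

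Let $u$ be as in (A1). By (12), inclusion (6) holds with center $c_i^0$ and $\eta=10\kappa\delta$. This homothety maps $\Omega$ into itself and moves its points by at most $\eta D_X$. For each function in the mixture, the mass of $W_i(h\pm2u)$ is therefore at least $(1-\eta)^de^{-\eta\lambda D_X}$ times that of $W_i$.

Corollary 4.2(b) does not depend on the smallest mass, so it applies to all these functions with the same $\theta=20\kappa\delta(d+\lambda D_X)\le20d'\delta$. For small $c$, each of their Hessians changes by a factor within $1\pm\varepsilon/4$. Hessians are linear and monotone in the density. Integrating over $x_0$ and comparing $f_\lambda$ with $f$ gives $\pm(L(h+u)-L)\preceq\varepsilon L$. Running this argument with $\varepsilon/16$ in place of $\varepsilon$ proves (A1).

**Initialization.** Let $\sigma_{ij}$ now be the standard deviation of $g_{ij}$ under the uniform measure. Under $\mu$, the variable $g_{ij}(X)$ has density at most $\kappa/\sigma_{ij}$ and variance at most $\kappa\sigma_{ij}^2$. In particular, $w_{ij}\le\kappa/\sigma_{ij}$. Since $p_i^0\ge p_*/\kappa$, (12) gives $R_{ij}\le10\sigma_{ij}(\kappa/p_*)^{3/2}$.

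The probability that $\hat\sigma_{ij}\notin[\sigma_{ij}/B,\,B\sigma_{ij}/\kappa]$ is at most $2\kappa/B+2\kappa^3/B^2\le\alpha/k^2$. Hence $L\preceq G_0\preceq2^JL$ with probability at least $1-\alpha/2$. The rest of Appendix A.4 is unchanged. □

## B Detailed related work

**Hessian regularity and estimation.** The question and the top-two estimator come from Anonymous (2026). Bansil & Kitagawa (2020) prove quantitative stability of the cells themselves, with constants depending on $k$. For entropic transport at fixed regularization, Bercu et al. (2022) estimate the gradient covariance, which determines the regularized Hessian at the optimum, and prove Frobenius-norm rates. Theorem 3.2 concerns the unregularized Hessian and relative error in every direction.

**Log-concavity of cell masses.** Ruan (2026, Lemma 3.1), building on the cell calculus of OpenAI (2026), applies Prékopa's theorem to each cell and sums over cells to prove stability of Brenier potentials. The proof of (7) uses a finite-difference form of this summation.

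**Obstacle decompositions.** The decomposition in Appendix A.2 is a signed partial balayage, also called a divisible sandpile. The convexity argument bounding $a'$ goes back to Brézis & Strauss (1973). Ouyang et al. (2026) use an obstacle problem in place of the Calderón–Zygmund decomposition to obtain dimension-free weak-type bounds, and Wang (2026) does so on graphs. Our operator $T$ is not known in advance to satisfy an $L^2$ bound. We use the restricted estimate (7) and absorb the unknown norm $M$ instead.

**Spectral sparsification and perturbed maxima.** Sampling by effective resistance is due to Spielman & Srivastava (2011). Halving a regularizer to refine a crude approximation follows Li et al. (2013) and Kapralov et al. (2014). Estimating derivatives of a maximum by random perturbation appears in Berthet et al. (2020). Here the perturbation is built from an embedding of the resistance metric, and Theorem 4.1 bounds the bias it introduces.
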